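# Distance to Neighbors Orders the Error of Graph Convolution: Reflection Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does graph convolution make more mistakes when nodes choose their neighbors by feature distance? Lee et al. (2024) introduced the random graph model CSBM-X, in which a parameter $\tau$ sets the strength of this preference. Their main theorem says that the classification error strictly increases with $|\tau|$, and its proof rests on the sign of a long expression in Gaussian error functions. We (*i*) replace that entire calculation by one covariance, (*ii*) carry the argument over to the exact model, which the original proof only approximates, and (*iii*) prove the strict inequality for any two values of $\tau$ on the same side of zero, in all sufficiently large graphs. Strictness has to be understood in this way, because the limiting error vanishes on an interval around zero.

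## 1. Introduction

Graph convolution removes noise by averaging the features of neighbors. If neighbors are chosen according to their noise, part of the noise survives. Theorem 4.3 of Lee et al. (2024) expresses this effect in CSBM-X: as the number of nodes $n$ grows, the error after one convolution is smallest at $\tau=0$ and strictly increases as $\tau$ moves away from zero.

The only proof we know is the original one. It computes the mean noise of a neighbor in closed form, differentiates the result in $\tau$, and states the sign of the derivative without further argument.

That proof also leaves three gaps. It replaces empirical class means by population means. It replaces sampling without replacement by sampling with replacement, which changes the limit. Finally, it concludes only that an indicator is monotone, which does not give strictness. We therefore ask two research questions (RQs).

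- **RQ1.** Can the monotonicity be seen without computing the mean?
- **RQ2.** Does the same idea give strict monotonicity in the exact model?

Both answers are positive. The sampling rule cannot distinguish a feature from its *reflection* about the node's own feature. Averaging the two makes the mean a monotone function of distance. This replaces the original calculation in a few lines (Sec. 3). Elementary sampling arguments and the one-dimensional Cramér–Chernoff theorem then close the three gaps (Sec. 4). No result of Lee et al. is used.

## 2. Preliminaries

**Notation.** The standard normal density is $\varphi$, and $\bar\Phi(y)=\int_y^\infty\varphi$, with $\bar\Phi(\infty)=0$. We write $\tau_0\prec\tau_1$ when $\tau_0\tau_1\ge0$ and $|\tau_0|<|\tau_1|$. In particular, $0\prec\tau$ for every $\tau\ne0$.

**CSBM-X.** We adopt the setting of the original theorem. Fix $\mu>0$ and distinct $p^+,p^-\in(0,\frac12)$. The number of nodes $n$ tends to infinity through the values for which $n/2$ and $d^\pm=np^\pm$ are integers. We take $n$ large enough that $d^\pm<n/2-1$.

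There are two classes of $n/2$ nodes. Node $j$ has feature $\mu+z_j$ in class 1 and $-\mu+z_j$ in class 0, where the *noises* $z_j$ are i.i.d. standard normal. Its *class-controlled feature* $x_j$ is its feature minus the empirical mean of its class.

Node $i$ draws $d^+$ out-neighbors from the *pool* $P^+$ of the other nodes in its class, and $d^-$ from the pool $P^-$ formed by the opposite class. Draws are successive, without replacement, and have weights proportional to $e^{-\tau|x_j-x_i|}$. (The original weights have a further factor depending only on $i$, which cancels.)

**Error rate.** Graph convolution replaces each feature by the average over the node's out-neighbors. The classifier predicts class 1 when this average is nonnegative. As in the original proof, the prediction is reversed if $p^+<p^-$. Let $\mathcal B_n(\tau)$ be the probability that a uniformly chosen node is misclassified. Lee et al. call this the expected Bayes error rate of the classifier.

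Put
$$m=\mu\,\frac{|p^+-p^-|}{p^++p^-}>0 .$$
The convolved feature of node $i$ is $\pm m+S$, where $S$ is the average noise of its out-neighbors. Negating all features and exchanging the classes preserves the model, and $S$ has no atoms. Hence, for any fixed node $i$,
$$\mathcal B_n(\tau)=\Pr[S\ge m].$$

**Cramér–Chernoff theorem** (Chernoff, 1952; Dembo & Zeitouni, 1998, Sec. 2.2). Let $\eta_1,\eta_2,\dots$ be i.i.d. real variables with all exponential moments finite and $\Pr[\eta_1>0]>0$. Let $\varrho=\inf_{\theta\ge0}\mathbb E e^{\theta\eta_1}$. Then $\Pr[\eta_1+\dots+\eta_k\ge0]^{1/k}$ is at most $\varrho$ and converges to $\varrho$. We need this only when the errors being compared both tend to zero.

## 3. Reflection and Monotonicity

This section answers **RQ1**.

### 3.1. The Reflection Identity

Fix $x\in\mathbb R$. Suppose that the density of $Z$ is $\varphi(z)$ times a function of $|z-x|$, and let $R=|Z-x|$. Given $R=r$, the two possible values $x+r$ and $x-r$ have odds $\varphi(x+r):\varphi(x-r)=e^{-xr}:e^{xr}$. Therefore
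$$\mathbb E[Z\mid R]=x-R\tanh(xR). \tag{1}$$
The right side does not depend on the sampling rule, and it is strictly monotone in $R$ when $x\ne0$.

### 3.2. The Original Calculation as a Covariance

Lee et al. model a neighbor of a node with noise $x$ by a variable $Z$ with density proportional to $\varphi(z)e^{-\tau|z-x|}$. With $g(\tau,x)=\mathbb EZ$, their expression for the limiting error is
$$L(\tau)=\int \mathbf 1[g(\tau,x)<-m]\,\varphi(x)\,dx .$$
Their closed forms serve to show that $L$ is monotone on each side of zero. The following proof replaces all of them.

**Proposition 3.1.** *We have $L(0)=0$. If $\tau_0\prec\tau_1$, then $L(\tau_0)<L(\tau_1)$ unless both are zero.*

*Proof.* Up to normalization, the law of $R$ depends on $\tau$ through the factor $e^{-\tau R}$. So Eq. (1) gives
$$\partial_\tau g(\tau,x)=\operatorname{Cov}\big(R,\;R\tanh(xR)\big).$$
This has the sign of $x$, since two strictly increasing functions of $R$ have positive covariance. Also $g(0,x)=0$, so $L(0)=0$, and $g(\tau_0,x)\le-m$ forces $g(\tau_1,x)<-m$.

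Thus the closed set $C=\{x:g(\tau_0,x)\le-m\}$ lies in the open set $O=\{x:g(\tau_1,x)<-m\}$, which omits $x=0$. If $O$ is nonempty, then $O\ne C$ because $\mathbb R$ is connected. The open set $O\setminus C$ then has positive measure. ∎

## 4. Exact Graph Model and GNN Theory

We turn to **RQ2**. Under sampling without replacement, the neighbor densities no longer form an exponential family. Two such densities still cross only once as functions of distance, and this suffices for Eq. (1) to apply as before.

### 4.1. Graph Model: Neighbors in CSBM-X

**Neighbor distribution.** Let $G(t)=1-\exp(-e^t)$. For continuous $w:\mathbb R\to\mathbb R$ and $u\in(0,1)$, define
$$f_{w,u}(z)=u^{-1}\varphi(z)\,G\big(w(z)+c\big),$$
where $c$ is the unique constant that makes $f_{w,u}$ a probability density. It exists because $G$ increases continuously and strictly from 0 to 1. Note that $0<f_{w,u}\le\varphi/u$.

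**Lemma 4.1** (Conditional Independence). *From $N$ i.i.d. standard normal values, draw $d<N$ without replacement, with weights $e^{w(z)}$. The sample can be generated together with a variable $U\sim\mathrm{Beta}(d+1,N-d)$ so that, given $U=u$, the sampled values, listed by index, are i.i.d. with density $f_{w,u}$.*

**Lemma 4.2** (Single Crossing). *Let $\psi$ be continuous with $\int|\psi|\varphi<\infty$. If $w_1-w_0$ is nonconstant and is a nondecreasing function of $\psi$, then $\int\psi f_{w_1,u}>\int\psi f_{w_0,u}$.*

**Anchors.** To treat both signs of $\tau$ together, fix $s\in\{-1,1\}$ and write $\tau=sa$ with $a\ge0$. The weights $e^{-\tau|z-sy|}$ are proportional to $e^{ah_y(z)}$, where
$$h_y(z)=s\big(|y|-|z-sy|\big)=\int_0^z\operatorname{sgn}(y-st)\,dt .$$
We call $y$ the *anchor*, and extend continuously to $y=\infty$ by $h_\infty(z)=z$. The integral shows that
$$h_{y'}-h_y\ \text{ is nondecreasing and nonconstant for } y<y'\le\infty. \tag{2}$$

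In CSBM-X, the pool $P^+$ has anchor $sz_i$ and the pool $P^-$ has anchor $s(z_i+\Delta)$. Here $\Delta\sim\mathcal N(0,4/n)$ is the mean noise of the opposite class minus that of the class of $i$.

Let $S_y$ be the average sampled noise when both pools instead use a fixed anchor $y$, and put $Q_n(a,y)=\Pr[S_y\ge m]$.

**Lemma 4.3** (Fixed Anchors). *We have $\mathcal B_n(sa)\le Q_n(a,\infty)$. For real $y$ and $\varepsilon>0$,*
$$\bar\Phi(y+\varepsilon)\,Q_n(a,y)-e^{-n\varepsilon^2/8}\;\le\;\mathcal B_n(sa)\;\le\;Q_n(a,y)+\bar\Phi(y-\varepsilon)+e^{-n\varepsilon^2/8}.$$

**Neighbor mean.** With a fixed anchor, the two pools are independent. Lemma 4.1 gives a pair $U=(U^+,U^-)$ whose law depends on neither $a$ nor $y$. Given $U=u\in(0,1)^2$, the sampled noises have densities $f^\pm=f_{ah_y,u^\pm}$, and $S_y$ has mean
$$M(a,y,u)=\sum_\pm\frac{p^\pm}{p^++p^-}\int z f^\pm(z)\,dz .$$

**Lemma 4.4** (Monotonicity). *The function $M$ is continuous, including at $y=\infty$, and vanishes if $a=0$ or $y=0$. It strictly increases in $y$ when $a>0$. It strictly increases in $a$ when $0<y\le\infty$.*

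Appendix A.1 proves the four lemmas.

### 4.2. Graph Convolution in CSBM-X Graphs: Strict Monotonicity

**Theorem 4.5.** *If $\tau_0\prec\tau_1$, then*
$$\mathcal B_n(\tau_0)<\mathcal B_n(\tau_1)\quad\text{for all sufficiently large } n .$$
*More precisely, $\mathcal B_\infty(\tau)=\lim_n\mathcal B_n(\tau)$ exists, $\mathcal B_\infty(0)=0$, and one of the following holds:*

*(i) $\mathcal B_\infty(\tau_0)<\mathcal B_\infty(\tau_1)$;*

*(ii) both limits are zero, and $\mathcal B_n(\tau_0)/\mathcal B_n(\tau_1)\to0$ exponentially fast.*

The case $\tau_0=0$ is the claim that the error is minimized at zero.

*Proof sketch.* As $n\to\infty$, $U$ approaches $q=(2p^+,2p^-)$. A node is then misclassified when its anchor exceeds the root $y$ of $M(a,y,q)=m$. By Lemma 4.4, raising $a$ lowers this root, which gives (i). If there is no root, the errors are rare events governed by the anchor $y=\infty$. Lemma 4.2, applied to $e^{\theta z}$, separates their exponential rates and gives (ii). Appendix A.2 contains the complete argument.

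### 4.3. Elaboration on Theory

The original statement does not specify how strictness interacts with $n\to\infty$. One might ask for strictness of the limit, or for monotonicity in all $\tau$ at a single large $n$. Both are false.

**Proposition 4.6** (Sharpness).

*(a) If $|\tau|\le m$, then $\mathcal B_\infty(\tau)=L(\tau)=0$.*

*(b) If $\mu|p^+-p^-|\ge1/\sqrt{2\pi}$, then $\mathcal B_\infty$ vanishes identically, although $L(\tau)>0$ for $|\tau|>m$.*

*(c) If $p^+>p^-$, then $\mathcal B_n'(0)<0$ for every $n$ allowed in Sec. 2.*

Part (a) shows that case (ii) occurs for every choice of $\mu$ and $p^\pm$. Part (b) shows that sampling with replacement changes the limit. Part (c) shows that the required $n$ must depend on $\tau_0$ and $\tau_1$. The proposition is proved in Appendix A.3 and plays no role in the proof of the theorem.

## 5. Discussion

**GNN theory: the prior literature.** In the contextual stochastic block model (Deshpande et al., 2018), edges and features are independent given the classes. Baranwal et al. (2021) showed that convolution improves linear separability in that setting. Lee et al. (2024) let the edges depend on the features. The model, the monotonicity statement, and the plan of conditioning on a node's own feature are theirs. Zheng et al. (2024) later studied feature dependence in a different model, where features diffuse over the graph.

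**Probability tools: the prior literature.** The term $r\tanh(xr)$ is the posterior mean of a normal location parameter under a symmetric two-point prior (Casella & Strawderman, 1981). Related comparisons of posterior means under symmetric priors appear in *Imprecision Attenuates Updating* (2025). The sign of our covariance is Chebyshev's association inequality, and Lemma 4.2 is the crossing argument familiar from monotone likelihood ratios (Karlin & Rubin, 1956).

Rosén (1972) developed the asymptotic theory of successive sampling, and Gordon (1983) treated it through exponential clocks. Lemma 4.1 combines those clocks with the known conditional independence of a sample given an order statistic (Kaufmann & Reiss, 1992). Ben-Hamou et al. (2016) compare sampling with and without replacement for the same weights, whereas we compare two different weights.

**GNN theory: the present work.** These tools are classical. Our contribution is to observe that Eq. (1) removes the computation from the CSBM-X theorem, and to prove the strict statement in the exact model. The argument also explains the effect: $\tau$ orders the distances to the neighbors, and those distances order the neighbors' mean.

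**Limitations and future works.** Like the original theorem, ours concerns scalar Gaussian features, linear degrees, and one convolution. We do not address the informal remark on higher dimensions that ends the original proof. We also give no explicit bound on how large $n$ must be.

## A. Proofs and Additional Theoretical Results

### A.1. Proofs for Neighbors in CSBM-X

Give item $j$ the *clock* $T_j=\xi_je^{-w(z_j)}$, where the $\xi_j$ are i.i.d. standard exponential and independent of all noises. By memorylessness, the $d$ earliest clocks form a successive sample with weights $e^{w(z_j)}$.

**Proof of Lemma 4.1 (Conditional Independence).** The pairs $(z_j,T_j)$ are i.i.d., and $\Pr[T_j<t\mid z_j]=G(w(z_j)+\log t)$. The distribution function $H$ of $T_j$ is continuous and strictly increasing on $(0,\infty)$.

Condition on the time $T_{(d+1)}=t$ of the $(d+1)$-st clock and on the set of the $d$ earlier items. Their pairs are then independent, each conditioned only on $T_j<t$. Their values therefore have density $f_{w,H(t)}$. Finally, $U=H(T_{(d+1)})$ is the $(d+1)$-st smallest of $N$ independent uniform variables, so it has the stated law. ∎

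**Proof of Lemma 4.2 (Single Crossing).** Since $G$ is strictly increasing, $D=f_{w_1,u}-f_{w_0,u}$ has the sign of $w_1-w_0+c_1-c_0$, where $c_0,c_1$ are the two normalizing constants. Thus $D$ is continuous and not identically zero. It has integral zero, so it takes both signs.

Its sign is nondecreasing in $\psi$, so there is a real $t$ with $(\psi-t)D\ge0$ everywhere. This product is positive somewhere, because $D$ cannot take both signs on $\{\psi=t\}$. Hence $\int\psi D=\int(\psi-t)D>0$. ∎

**Proof of Lemma 4.3 (Fixed Anchors).** Use the same $\xi_j$ for all anchors. Suppose that raising a pool's anchor from $y$ to $y'$ brings $j$ into the sample and removes $k$. Then clock $j$ has overtaken clock $k$, so $h_{y'}-h_y$ is larger at $z_j$ than at $z_k$. By Eq. (2), $z_j>z_k$. The average sampled noise is therefore nondecreasing in each pool's anchor, and in particular $S\le S_\infty$.

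For the same reason, $S\ge S_y$ when $sz_i\ge y+\varepsilon$ and $s\Delta\ge-\varepsilon$, while $S\le S_y$ when $sz_i\le y-\varepsilon$ and $s\Delta\le\varepsilon$. Now $z_i$ is independent of $S_y$, and each tail of $\Delta$ beyond $\varepsilon$ has probability at most $e^{-n\varepsilon^2/8}$. Union bounds give both inequalities. ∎

**Proof of Lemma 4.4 (Monotonicity).** The integral $\int\varphi\,G(ah_y+c)$ is continuous in $(a,y,c)$ and strictly increasing in $c$. So the normalizing constants, and hence $f^\pm(z)$, are continuous in $(a,y,u)$. Since $f^\pm\le\varphi/u^\pm$, dominated convergence shows that $M$ is continuous. If $a=0$ or $y=0$, both densities are even, and $M=0$.

Lemma 4.2 with $\psi(z)=z$ gives strict increase in $y$, by Eq. (2). It also gives strict increase in $a$ at $y=\infty$.

For $0<y<\infty$, put $r=|z-sy|$. Eq. (1) with $x=sy$ gives $\int zf^\pm=\int\psi f^\pm$, where
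$$\psi=s\big(y-r\tanh(yr)\big),\qquad\text{while}\qquad h_y=s(y-r).$$
Thus $h_y$ is an increasing function of $\psi$, and Lemma 4.2 gives strict increase in $a$. ∎

### A.2. Proof for Graph Convolution in CSBM-X Graphs

**Proof of Theorem 4.5.** Write $\tau_k=sa_k$ with $0\le a_0<a_1$, and let $q=(2p^+,2p^-)$.

***The limit.*** Each $U^\pm$ has mean tending to $2p^\pm$ and variance $O(1/n)$. Given $U$, the variance of $S_y$ is at most $1/\big((d^++d^-)\min(U^+,U^-)\big)$. Hence $S_y\to M(a,y,q)$ in probability. Define
$$y(a)=\inf\{y\in\mathbb R:M(a,y,q)>m\}\in(0,\infty].$$
By Lemma 4.4, $Q_n(a,y)$ tends to 0 for $y<y(a)$ and to 1 for $y>y(a)$. In Lemma 4.3, let $n\to\infty$, and then $\varepsilon\to0$ and $y\to y(a)$. This gives
$$\mathcal B_\infty(sa)=\bar\Phi\big(y(a)\big).$$
Since $y(0)=\infty$, we have $\mathcal B_\infty(0)=0$.

***Case 1: $y(a_1)<\infty$.*** Lemma 4.4 gives $M(a_0,y(a_1),q)<M(a_1,y(a_1),q)=m$. By continuity and monotonicity in $y$, we get $y(a_0)>y(a_1)$. This proves (i).

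***Case 2: $y(a_1)=\infty$.*** Now $\mathcal B_\infty(\tau_1)=0$ and $M(a_1,\infty,q)\le m$. It remains to bound the ratio in (ii).

*Step 1: conditional rates.* Define
$$K(\theta)=\prod_\pm\Big(\int e^{\theta(z-m)}f^\pm(z)\,dz\Big)^{p^\pm},\qquad \rho(a,y,u)=\min_{\theta\ge0}K(\theta).$$
As in Lemma 4.4, $K$ is jointly continuous in $(\theta,a,y,u)$. Restricting the integrals to $z>m+1$ shows that $K\to\infty$ as $\theta\to\infty$, locally uniformly in $(a,y,u)$. So the minimum is attained, and $\rho$ is continuous with values in $(0,1]$. The convex function $\log K$ vanishes at 0, where its slope is $(p^++p^-)(M-m)$. Hence
$$\rho=1\iff M\ge m. \tag{3}$$

Let $n_0$ be the least positive integer for which $n_0/2$ and $n_0p^\pm$ are integers. Given $U=u$, the variable $(d^++d^-)(S_y-m)$ is a sum of $n/n_0$ i.i.d. blocks, each with moment generating function $K^{n_0}$. By the Cramér–Chernoff theorem, $\Pr[S_y\ge m\mid U=u]^{1/n}$ is at most $\rho(a,y,u)$ and converges to it.

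The pools have sizes $n/2-1$ and $n/2$. Writing out the two Beta densities gives
$$Q_n(a,y)=C_n\int_{(0,1)^2}\Pr[S_y\ge m\mid U=u]\,\frac{\beta(u)^n\,du}{(1-u^+)^2(1-u^-)}, \tag{4}$$
where $\beta(u)=\prod_\pm(u^\pm)^{p^\pm}(1-u^\pm)^{1/2-p^\pm}$. The normalizing constant satisfies $C_n\ge1$ and depends on neither $a$ nor $y$. The function $\beta$ vanishes on the boundary of the square, and its only critical point is $q$.

*Step 2: the best rate strictly increases.* Write $\rho_k(u)=\rho(a_k,\infty,u)$. The function $\rho_0\beta$ attains its maximum $\lambda>0$ at some $u_*\in(0,1)^2$. We claim that $\rho_1\beta>\lambda$ somewhere.

- Suppose $\rho_0(u_*)<1$. If $\rho_1(u_*)=1$, the claim holds at $u_*$. Otherwise $\rho_1(u_*)$ is attained at some $\theta>0$. By Lemma 4.2 with $\psi(z)=e^{\theta z}$, this $K(\theta)$ strictly decreases when $a_1$ is replaced by $a_0$. So $\rho_1(u_*)>\rho_0(u_*)$ again.
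- Suppose $\rho_0(u_*)=1$. Eq. (3) and Lemma 4.4 give $M(a_1,\infty,u_*)>m$. Therefore $u_*\ne q$, and $\rho_1=1$ near $u_*$. Since $u_*$ is not a critical point of $\beta$, some nearby $u$ has $\rho_1(u)\beta(u)>\beta(u_*)=\lambda$.

By continuity, there are a finite $y$ and a number $\lambda'>\lambda$ such that $\rho(a_1,y,u)\beta(u)>\lambda'$ on a nonempty open set of $u$.

*Step 3: comparison.* Choose $n_1$ with $\beta(u)^{n_1}\le(1-u^+)^2(1-u^-)$ for all $u$. At $(a_0,\infty)$, the integrand in Eq. (4) is at most $\lambda^{n-n_1}$ for $n\ge n_1$. Lemma 4.3 gives
$$\mathcal B_n(\tau_0)\le C_n\lambda^{n-n_1}.$$

At $(a_1,y)$, the integrand divided by $(\lambda')^n$ tends to infinity on the open set from Step 2. By Fatou's lemma, $Q_n(a_1,y)/\big(C_n(\lambda')^n\big)\to\infty$. Choose $\varepsilon$ so large that $e^{-\varepsilon^2/8}\le\lambda'$. Since $C_n\ge1$, Lemma 4.3 gives, for large $n$,
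$$\mathcal B_n(\tau_1)\ge\bar\Phi(y+\varepsilon)\,Q_n(a_1,y)-C_n(\lambda')^n\ge C_n(\lambda')^n .$$
Thus $\mathcal B_n(\tau_0)/\mathcal B_n(\tau_1)=O\big((\lambda/\lambda')^n\big)$, which proves (ii). ∎

### A.3. Proof for Sharpness

**Proof of Proposition 4.6.**

***Part (a).*** The inequality $1+v\le e^v$ gives $G'\le G$. Integration by parts then yields
$$\int z\varphi(z)G(az+c)\,dz\le a\int\varphi(z)G(az+c)\,dz .$$
So $M(a,y,q)\le M(a,\infty,q)\le a$, and $y(a)=\infty$ for $a\le m$. In the setting of Sec. 3.2, integration by parts gives $g(\tau,x)=-\tau\,\mathbb E\operatorname{sgn}(Z-x)$. Hence $|g|\le|\tau|$, and $L(\tau)=0$ for $|\tau|\le m$.

***Part (b).*** At $u=q$ we have $f^\pm\le\varphi/(2p^\pm)$, and $\int_0^\infty z\varphi(z)\,dz=1/\sqrt{2\pi}$. Thus
$$M(a,y,q)\le\frac1{(p^++p^-)\sqrt{2\pi}}\le m$$
for all $a$ and $y$, so $\mathcal B_\infty\equiv0$. On the other hand, dominated convergence gives $g(\tau,x)\to\pm\tau$ as $x\to\pm\infty$. So $L(\tau)>0$ for $|\tau|>m$.

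***Part (c).*** Let $W_j=x_j-x_i$. In one pool, the probability of drawing a given set $I$ is a sum, over the orders of $I$, of products of weight ratios. Its derivative in $\tau$ is at most $|I|\max_j|W_j|$ in absolute value, so we may differentiate under the expectation.

At $\tau=0$, this derivative is linear in the $|W_j|$. It is symmetric within $I$ and within its complement, and it vanishes when all distances are equal. Items outside $I$ occur only in denominators, so their coefficients are positive. The derivative is therefore a positive multiple of the mean distance outside $I$ minus the mean distance inside $I$.

Fix sets $I^\pm\subset P^\pm$ of sizes $d^\pm$, and let $V$ be the sum of the noises in $I^+\cup I^-$. By exchangeability, $\mathcal B_n'(0)$ is a positive combination of the two terms
$$\mathbb E\Big[\mathbf 1\big[V\ge(d^++d^-)m\big]\,\big(|W_k|-|W_j|\big)\Big],\qquad j\in I^\pm,\quad k\in P^\pm\setminus I^\pm. \tag{5}$$

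These variables are centered and jointly Gaussian. Within a pool, $W_j$ and $W_k$ have equal variances, and $\operatorname{Cov}(W_j,V)=1+\operatorname{Cov}(W_k,V)$. Moreover, $\operatorname{Cov}(W_k,V)$ is $0$ in $P^+$ and $2(p^+-p^-)>0$ in $P^-$.

The standard bivariate normal density $\varphi_\gamma$ with correlation $\gamma$ satisfies $\partial_\gamma\varphi_\gamma=\partial_v\partial_w\varphi_\gamma$ (Plackett's identity). For $t>0$ and $0<\gamma<1$, integration by parts gives
$$\partial_\gamma\int_t^\infty\!\!\int_{\mathbb R}|w|\,\varphi_\gamma(v,w)\,dw\,dv=\int_{\mathbb R}\operatorname{sgn}(w)\,\varphi_\gamma(t,w)\,dw>0 .$$
Both terms in Eq. (5) are therefore negative, and $\mathcal B_n'(0)<0$. ∎
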